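# Local Efficiency Gains from *Non-Separable* Measurements at Every Full-Rank State, and Slater's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much efficiency is gained by measuring $N$ copies of an $m$-level state $\rho$ jointly rather than separately. Efficiency is understood locally, through Fisher information, and $\rho$ is any full-rank state, with eigenvalues $p_j$. First, we prove Slater's conjecture that the Gill–Massar trace is at least $(2N-1)(m-1)$ and tends to this value at the pure states. We prove it both for coherent measurements, the $m$-level form of those he analysed, and for the supremum over all measurements. Second, we determine that supremum at every such state, within absolute constants. Its ratio to the separable bound has the order of the mean length of the longest strictly decreasing subsequence in $N$ letters drawn from $(p_j)$. Third, we consider all $d$-parameter estimation problems at $\rho$. The largest factor by which joint measurements reduce the weighted mean square error has the order of $\min\{d,\sum_j\min(1,Np_j)\}$, again within absolute constants. The best bound on this factor that depends on $N$ alone is exactly $N$.

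**Contents**

- I. Introduction
- II. Helstrom and Fisher Information Matrices
- III. Analysis of Coherent Measurements for $N$ Copies of $m$-Level Systems
- IV. Gill–Massar Traces of Arbitrary Measurements
- V. Arbitrary Estimation Problems
- VI. Concluding Remarks

## I. INTRODUCTION

We continue Slater's study [1] of a question left open by Gill and Massar [2]: how much do non-separable measurements improve the estimation of a mixed state? Let $H$ be the Helstrom information matrix of one copy, and $I$ the Fisher information matrix of a measurement of $N$ copies. Gill and Massar proved that $\operatorname{tr}H^{-1}I\le N(m-1)$ for separable measurements.

Slater evaluated this trace for the optimal measurements of Vidal *et al* [3], with $m=2$ and $N\le7$, and for an analogous measurement with $m=3$, $N=2$. He conjectured that for all $N$ and $m$ the trace of the optimal measurements is at least $(2N-1)(m-1)$, with equality in the pure state limit.

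Zhu [4] placed these measurements in the general class of *coherent* measurements, which also contains that of Keyl [6], and studied their trace as a polynomial in the state. For $N=2$, the maximal trace is $3(m-1)$ [4, 5]. For general $N$, work on tomography [7–10] has established worst-case gains of order $\sqrt N$, until the dimension or the rank intervenes. The Fisher information bounds of [9, 10] are adapted to flat or nearly flat spectra.

For general estimation problems, Das *et al* [11] studied the limit $N\to\infty$, where they found gains linear in $m$. Zhou and Chen [12] showed that random single-copy measurements are nearly optimal for well-conditioned states of low rank. Chen, Gong and Zhou [13] bounded the advantage of $N$-copy measurements by a factor of order $N$.

We treat every finite $N$ and every full-rank spectrum. Throughout, $m,N\ge2$, and $\rho$ has eigenvalues $p_1\ge\dots\ge p_m>0$ and eigenvectors $e_1,\dots,e_m$. Let $G_N(\rho)$ be the supremum of $\operatorname{tr}H^{-1}I$ over all measurements of $N$ copies, with all $m^2-1$ parameters unknown. Coherent measurements are defined in sec. III.

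**Theorem 1.** *All coherent measurements of $N$ copies have the same Gill–Massar trace $C_N(\rho)$, and*
$$(2N-1)(m-1)\le C_N(\rho)\le G_N(\rho).$$
*Both $C_N(\rho)$ and $G_N(\rho)$ tend to $(2N-1)(m-1)$ as $\rho$ tends to a pure state. The first inequality is strict unless $N=2$ or $(N,m)=(3,2)$.*

The conjecture therefore holds whether "optimal" refers to the construction Slater used or to maximization of the trace itself. We make no claim about optimality in mean fidelity.

To describe the trace away from the pure states, draw a word of $N$ independent letters from $(p_j)$. Let $L_N$ be the mean length of its longest strictly decreasing subsequence, and put
$$R_N=\min_{0\le r\le m}\Big\{r+\Big(N\sum_{j>r}p_j\Big)^{1/2}\Big\},\qquad K_N=\sum_{j}\min(1,Np_j).$$
The mean number of distinct letters in the word lies between $(1-1/e)K_N$ and $K_N$.

**Theorem 2.** *At every full-rank state,*
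$$\frac{L_N}{8}\le\frac{C_N(\rho)}{N(m-1)}\le\frac{G_N(\rho)}{N(m-1)}\le L_N+1,\qquad \frac{R_N}{10}\le L_N\le 2R_N .$$

The trace is only one figure of merit. A general *$d$-parameter problem* at $\rho$, where $1\le d\le m^2-1$, consists of $d$ linearly independent derivatives $\partial_a\rho$ and a positive definite $d\times d$ weight matrix $W$. Its best Cramér–Rao error with blocks of $N$ copies, normalized per copy, is
$$v_N=\inf_M\,N\operatorname{tr}WI_M^{-1}.$$
The measurement $M$ may depend on the problem and on $\rho$. Separable measurements cannot improve on $v_1$ (sec. II). Let $\Gamma_{N,d}(\rho)$ be the supremum of the gain $v_1/v_N$ over all $d$-parameter problems at $\rho$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, at every full-rank state,*
$$c_0\min(d,K_N)\le\Gamma_{N,d}(\rho)\le\min(d,\,N,\,20K_N).$$
*The supremum of $\Gamma_{N,d}(\rho)$ over $m$, $d$ and $\rho$ equals $N$.*

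Sec. II collects preliminaries. In sec. III we express $C_N$ as an average over Young diagrams and prove the conjectured inequality diagram by diagram. Sec. IV completes the proofs of Theorems 1 and 2. Sec. V proves Theorem 3, and depends only on sec. II.

## II. HELSTROM AND FISHER INFORMATION MATRICES

A measurement $M$ of $N$ copies has positive elements $M_x$ with $\int M_x=1$, the integral being taken over some measure on the outcomes. Its outcome density is $P_x=\operatorname{tr}M_x\rho^{\otimes N}$. We regard the information matrices as quadratic forms on traceless Hermitian matrices $X$:
$$I_M(X)=\int\frac{(\partial_XP_x)^2}{P_x},\qquad H(X)=\sum_{j,k}\frac{2|X_{jk}|^2}{p_j+p_k}.$$

We use the following standard facts [2, 14].

- The Helstrom bound $I_M\le NH$ holds.
- Refining the outcomes cannot decrease $I_M$.
- Choosing a measurement at random, and recording the choice, averages the forms $I_M$.
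- Every real statistic $\xi$ satisfies

$$I_M(X)\ge(\partial_X\mathbb E\xi)^2/\mathbb E\xi^2.\tag{1}$$

Define the Hermitian matrix $S_x$ by $\partial_X\log P_x=\operatorname{tr}S_xX$ for all Hermitian $X$. Since $P_x$ is homogeneous of degree $N$ in $\rho$, we have $\operatorname{tr}\rho S_x=N$. The form dual to $H$ is the variance $\operatorname{tr}\rho S^2-(\operatorname{tr}\rho S)^2$. Hence
$$\operatorname{tr}H^{-1}I_M+N^2=\int P_x\operatorname{tr}\rho S_x^2.\tag{2}$$

We recall why separable measurements reduce to single copies [2]. Such a measurement can be refined so that $M_x=\bigotimes_aM_x^{(a)}$. Its score is then a sum of $N$ terms, which are uncorrelated because $\operatorname{tr}X=0$. The $a$th term is the score of the single-copy measurement $M_x^{(a)}\prod_{b\ne a}\operatorname{tr}M_x^{(b)}\rho$. Choosing $a$ at random gives a single-copy measurement $M'$ with $I_M\le NI_{M'}$.

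The next lemma converts a gain in a trace into a gain in error.

**Lemma 1.** *Let $X_1,\dots,X_b$ be traceless Hermitian matrices, with $b\le d$, and let $\beta,\gamma>0$. Suppose that $\sum_aI_{M'}(X_a)\le\beta$ for every single-copy $M'$, and that $\sum_aI_M(X_a)\ge\gamma N\beta$ for some $N$-copy $M$. Then $\Gamma_{N,d}(\rho)\ge\gamma$.*

*Proof.* Choose $d$ independent derivatives whose span contains the $X_a$. In these coordinates, $\sum_aI(X_a)=\operatorname{tr}VI$ for some $V\ge0$. Add a small multiple of the identity to $V$, and mix $M$ slightly with an informationally complete measurement. This makes $V$ and $I_M$ invertible, with an arbitrarily small loss in $\gamma$.

Take $W=I_MVI_M$. Then $v_N\le N\operatorname{tr}VI_M$. By Cauchy–Schwarz,
$$(\operatorname{tr}VI_M)^2\le\operatorname{tr}(WI_{M'}^{-1})\operatorname{tr}(VI_{M'}).$$
Thus $v_1\ge(\operatorname{tr}VI_M)^2/\beta$, and $v_1/v_N\ge\gamma$. ∎

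## III. ANALYSIS OF *COHERENT* MEASUREMENTS FOR $N$ COPIES OF $m$-LEVEL SYSTEMS

### A. Computation of the Gill–Massar traces

For a Young diagram $\lambda$, let $\ell(\lambda)$ be the number of rows, $\lambda'_c$ the height of column $c$, $f^\lambda$ the number of standard tableaux, and $s_\lambda$ the Schur polynomial [15]. The *content* of a box is its column index minus its row index. Schur–Weyl duality gives
$$(\mathbb C^m)^{\otimes N}=\bigoplus_{\lambda\vdash N,\ \ell(\lambda)\le m}V_\lambda\otimes\mathbb C^{f^\lambda},\qquad\rho^{\otimes N}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes1.$$
We realize $V_\lambda$ inside $\bigotimes_c\Lambda^{\lambda'_c}\mathbb C^m$, with highest weight vector $v_\lambda=\bigotimes_c(e_1\wedge\dots\wedge e_{\lambda'_c})$.

A measurement is *coherent* if each element has the form $|v\rangle\langle v|\otimes B$ in one summand, with $v=\pi_\lambda(U)v_\lambda$, $U$ unitary and $B\ge0$. The measurements of Vidal *et al* are coherent. So is Slater's twelve-outcome measurement for $m=3$. Keyl's measurement takes $U$ to be Haar distributed and $B$ proportional to the identity.

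Put $\sigma=U^\dagger\rho U$, and let $\sigma_j$ be its leading $j\times j$ block. The outcome density is proportional to
$$\Delta_\lambda(\sigma)=\langle v|\pi_\lambda(\rho)|v\rangle=\prod_c\det\sigma_{\lambda'_c}.$$
Hence $U^\dagger SU=\sum_c\sigma_{\lambda'_c}^{-1}$, where the inverses are padded with zeros. Since $\sigma_j^{-1}\sigma\sigma_k^{-1}=\sigma^{-1}_{\min(j,k)}$, we obtain
$$\operatorname{tr}\rho S^2=\sum_c(2c-1)\operatorname{tr}\sigma_{\lambda'_c}^{-1}.$$

Each product $\Delta_\lambda(\sigma)\operatorname{tr}\sigma_{\lambda'_c}^{-1}$ is linear in $|v\rangle\langle v|$. Indeed, it is obtained by replacing $\rho$ with $\rho+t1$ in the $c$th tensor factor and differentiating at $t=0$. Because the elements sum to the identity, (2) is the same for all coherent measurements (cf. [4]). It equals
$$C_N+N^2=\sum_\lambda f^\lambda\sum_c(2c-1)\,\dim V_\lambda\int\Delta_\lambda(\sigma)\operatorname{tr}\sigma_{\lambda'_c}^{-1}\,dU.\tag{3}$$

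To evaluate the integral, fix $c$ and put $j=\lambda'_c$. Let $\alpha$ be the diagram formed by the columns of $\lambda$ of height at most $j$. Then $\Delta_\lambda(\sigma)$ is $\Delta_\alpha(\sigma_j)$ times a factor invariant under $U(j)$. Averaging over $U(j)$ replaces $\Delta_\alpha(\sigma_j)$ by $s_\alpha(\sigma_j)/s_\alpha(1^j)$.

Write $\lambda^{(i)}$ for $\lambda$ with the last box of row $i$ removed, and likewise $\alpha^{(i)}$. Pieri's rule gives
$$s_\alpha(\sigma_j)\operatorname{tr}\sigma_j^{-1}=\sum_i s_{\alpha^{(i)}}(\sigma_j),$$
where $i\le j$ runs over the rows of $\lambda$ that end in a removable box. Undo the $U(j)$ average in each term, and use $\int\Delta_\mu(\sigma)\,dU=s_\mu(\rho)/\dim V_\mu$. With $l_k=\lambda_k+m-k$, Weyl's dimension formula yields
$$\dim V_\lambda\int\Delta_\lambda(\sigma)\operatorname{tr}\sigma_j^{-1}\,dU=\sum_{i}s_{\lambda^{(i)}}(\rho)\prod_{k=j+1}^m\frac{l_i-l_k}{l_i-l_k-1}.\tag{4}$$

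Let $y=\lambda_i-i$ be the content of the removed box. The hook lengths along row $i$ of $\lambda$ are
$$h_b=y+1-b+\lambda'_b,\qquad1\le b\le\lambda_i.$$
These numbers, together with the differences $l_i-l_k$ for $k>i$, form the set $\{1,\dots,m+y\}$ [15, I.1]. Those exceeding $h_c$ are the $h_b$ with $b<c$ and the $l_i-l_k$ with $k>j$. The product of $t/(t-1)$ over all of them telescopes to $(m+y)/h_c$. So the product in (4) equals $(m+y)w_c$, where
$$w_c=\frac1{h_c}\prod_{b<c}\Big(1-\frac1{h_b}\Big).$$

The last hook length is 1, so the $w_c$ form a probability distribution on the columns meeting row $i$. They describe a walk along the row that stops at column $b$ with probability $1/h_b$. In particular $w_ch_c=\sum_{b\ge c}w_b$, and therefore $\sum_cw_ch_c=\sum_cw_c\,c$. Substituting the value of $h_c$ gives
$$\sum_cw_c(2c-1)=y+\sum_cw_c\lambda'_c.\tag{5}$$

This leads to the following random experiment.

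1. Draw $\mu\vdash N-1$ with probability $f^\mu s_\mu(\rho)$.
2. Add a box to $\mu$, obtaining $\lambda$ with probability $f^\lambda/(|\lambda|f^\mu)$. Let $y$ be the content of the new box.
3. Choose a column $c$ with the probabilities $w_c$ for the row of the new box. Put $J=\lambda'_c$.

Step 2 is Kerov's transition measure, for which $\mathbb E(y\mid\mu)=0$ and $\mathbb E(y^2\mid\mu)=|\mu|$ [16]. It may create row $m+1$, but in that case $m+y=0$. Equations (3)–(5) say that $C_N+N^2=N\,\mathbb E[(m+y)(y+J)]$. Using the two moments of $y$, we arrive at
$$\boxed{\,C_N(\rho)=N(m-1)+N\,\mathbb E\,\eta(\mu),\qquad\eta(\mu)=\mathbb E\big[(m+y)(J-1)\mid\mu\big].\,}\tag{6}$$
The first term is the separable bound, and every contribution to the second is nonnegative.

### B. The first few cases

For a single row of length $n\ge1$, only a box added to the second row contributes. Thus
$$\eta((n))=(m-1)\frac n{n+1}.\tag{7}$$

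*1. $N=2$.* Equations (6) and (7) give $C_2=3(m-1)$. This includes Slater's constants 3 and 6.

*2. $N=3$.* Here $\eta((1,1))=(8m-10)/9$, so
$$C_3=5(m-1)+\frac{m-2}3\,(1-\operatorname{tr}\rho^2).\tag{8}$$

*3. $m=2$, $N=4,5$.* We find $\eta((2,1))=7/8$, $\eta((3,1))=14/15$ and $\eta((2,2))=1$. In terms of the Bloch radius $r$, these give $C_4=(29-r^2)/4$ and $C_5=(19-r^2)/2$, in agreement with [1].

### C. The minimum for all $N$ and $m$

**Lemma 2.** *If $\mu$ has $n$ boxes and at most $m$ rows, then $\eta(\mu)\ge(m-1)n/(n+1)$. The inequality is strict if $\mu$ has at least two rows and at least two columns.*

*Proof.* We use induction on the number of columns, starting from $\eta(\varnothing)=0$. Let $\mu$ have $\ell\ge1$ rows. Delete its first column to obtain $\tilde\mu$, which has $\tilde n=n-\ell$ boxes. Run steps 2 and 3 on $\tilde\mu$, obtaining $\tilde y$ and $\tilde J$, and set
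$$z=\tilde y+\ell,\qquad u=\tilde J-1,\qquad a=m-\ell\ge0.$$
Then $0\le z\le n$, $\mathbb Ez=\ell$ and $\mathbb E[(a+z)u]=\eta(\tilde\mu)$. We have $z=0$ exactly when the new box lies in row $\ell+1$. Consequently $u\le\ell$ always, and $u\le\ell-1$ when $z>0$.

The boxes that can be added to $\mu$ in rows $1,\dots,\ell$ correspond to the boxes that can be added to $\tilde\mu$ with $z>0$. Their contents are larger by one. Adding such a box changes just one hook in the first column of $\mu$, from $z$ to $z+1$. By the hook formula, its probability in step 2 is $z/(z+1)$ times that of the corresponding box for $\tilde\mu$.

In step 3, the walk stops in the first column with probability $1/(z+1)$, giving $J=\ell$. Otherwise it continues as the walk for $\tilde\mu$. The probability left over in step 2 is $\mathbb E[1/(z+1)]$. It belongs to the box in row $\ell+1$, for which $y=-\ell$ and $J=\ell+1$. Therefore
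$$\eta(\mu)=\mathbb E\Big[\frac{a\ell}{z+1}+(a+z+1)\,\frac z{z+1}\,\frac{\ell-1+zu}{z+1}\Big].$$

The quantity in brackets is identically
$$(a+z)u+\frac{a(\ell-u)+z(\ell-1-u)}{z+1}+\frac{az(\ell-1-u)}{(z+1)^2}.$$
Both numerators are nonnegative, and the first has mean $\ell(m-1)-\eta(\tilde\mu)$. Drop the last term and use $z\le n$. This gives
$$\eta(\mu)\ge\frac{n\,\eta(\tilde\mu)+\ell(m-1)}{n+1}.$$
By the induction hypothesis and $n=\tilde n+\ell$,
$$\eta(\mu)\ge\frac{m-1}{n+1}\Big(\frac{n\tilde n}{\tilde n+1}+\ell\Big)=\frac{m-1}{n+1}\Big(n+\frac{(\ell-1)\tilde n}{\tilde n+1}\Big).$$
Both assertions follow. ∎

Taking $n=N-1$ in (6) gives
$$C_N(\rho)\ge N(m-1)+(N-1)(m-1)=(2N-1)(m-1).$$
For $N\ge4$ the inequality is strict, because the diagram $(N-2,1)$ has positive probability. The cases $N=2,3$ are settled by sec. III B.

## IV. GILL–MASSAR TRACES OF *ARBITRARY* MEASUREMENTS

### A. An upper bound and the pure state limit

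We show that (6) becomes a bound for every measurement when the random column is replaced by the first column.

**Lemma 3.** *With $\lambda$ and $y$ distributed as in steps 1 and 2,*
$$G_N(\rho)\le N(m-1)+N\,\mathbb E\big[(m+y)(\ell(\lambda)-1)\big].$$

*Proof.* All the states $\rho^{\otimes N}$ are block diagonal in $\lambda$. After compressing to these blocks and refining, we may assume that each element is $|\phi_x\rangle\langle\phi_x|$, with $\phi_x$ in a single Schur–Weyl summand.

Let $\psi_x=(\rho^{1/2})^{\otimes N}\phi_x/\sqrt{P_x}$, a unit vector, and let $Q_x$ be the sum of its $N$ one-particle density matrices. Differentiating $P_x$ gives $S_x=\rho^{-1/2}Q_x\rho^{-1/2}$. Hence (2) reads
$$\operatorname{tr}H^{-1}I_M+N^2=\int P_x\sum_k\frac{\|Q_xe_k\|^2}{p_k}.\tag{9}$$

Adjoin a new basis vector $e_0$ to $\mathbb C^m$. For vectors $u,v$, let $E_{uv}$ be the sum of $|u\rangle\langle v|$ over the $N$ tensor factors. In subscripts we abbreviate $e_k$ to $k$. Let $\mathcal K_\lambda$ be the subspace of the $\lambda$-summand of $(\mathbb C^{m+1})^{\otimes N}$ on which $E_{00}=1$. For a subspace $\mathcal B\subseteq\mathbb C^m$ with orthonormal basis $(u)$, define on $\mathcal K_\lambda$
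$$Y_{\mathcal B}=\sum_u(E_{0u}E_{u0}-1).$$

We first find the spectrum of $Y_{\mathcal B}$. The Casimir operator
$$Z_{\mathcal B}=\tfrac12\Big(\sum_{u,v}E_{uv}E_{vu}-\dim\mathcal B\sum_uE_{uu}\Big)$$
acts on an irreducible representation of $U(\mathcal B)$ as the sum of the contents of its diagram. Expanding the definitions gives $Y_{\mathcal B}=Z_{\mathcal B\oplus\mathbb Ce_0}-Z_{\mathcal B}$ on $\mathcal K_\lambda$. By the branching rule, the diagrams for $\mathcal B\oplus\mathbb Ce_0$ and $\mathcal B$ both lie inside $\lambda$. They differ by one box, since $E_{00}=1$. Every eigenvalue of $Y_{\mathcal B}$ is thus the content of a box of $\lambda$, and
$$Y_{\mathcal B}\ge1-\ell(\lambda).\tag{10}$$
For $\mathcal B=\mathbb C^m$, the space $\mathcal K_\lambda$ consists of $f^\lambda$ copies of each $V_\mu$ obtained by removing a box. On these copies $Y:=Y_{\mathbb C^m}$ equals the content $y$ of that box.

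Now let $\psi=\psi_x$ lie in the $\lambda$-summand, and put $\chi=E_{0k}\psi\in\mathcal K_\lambda$. For a unit vector $u\in\mathbb C^m$ we have $E_{uk}\psi=E_{u0}\chi$. By (10),
$$|\langle u|Q_x|e_k\rangle|^2\le\|E_{uk}\psi\|^2=\langle\chi|Y-Y_{u^\perp}+1|\chi\rangle\le\langle\chi|Y+\ell(\lambda)|\chi\rangle.$$
The right side does not depend on $u$, so it bounds $\|Q_xe_k\|^2$.

This bound is linear in $|\psi\rangle\langle\psi|$. Over the outcomes belonging to $\lambda$, the operators $P_x|\psi_x\rangle\langle\psi_x|$ integrate to the $\lambda$-block of $\rho^{\otimes N}$. Moreover,
$$E_{0k}\,\rho^{\otimes N}=p_k(1\oplus\rho)^{\otimes N}E_{0k}\quad\text{on }(\mathbb C^m)^{\otimes N},\qquad\sum_{k=1}^mE_{0k}E_{k0}=Y+m\quad\text{on }\mathcal K_\lambda.$$
So (9) is at most
$$\sum_\lambda\operatorname{tr}_{\mathcal K_\lambda}\big[(Y+\ell(\lambda))(1\oplus\rho)^{\otimes N}(Y+m)\big]=N\,\mathbb E\big[(m+y)(y+\ell(\lambda))\big].$$
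The two moments of $y$ finish the proof, as they did for (6). ∎

Given $\mu$ with $\ell$ rows, step 2 adds a box to the first row with probability at least $1/N$, because $f^\lambda\ge f^\mu$. It therefore opens a new row with probability at most $1-1/N$. Hence
$$\mathbb E\big[(m+y)(\ell(\lambda)-1)\mid\mu\big]\le m(\ell-1)+(m-\ell)\Big(1-\frac1N\Big).$$

By Schensted's correspondence [17], $\ell(\mu)$ is distributed as the length of the longest strictly decreasing subsequence of a random word of $N-1$ letters. Thus
$$G_N(\rho)\le N(m-1)(1+L_{N-1})-(m-L_{N-1}).\tag{11}$$

As $\rho$ approaches a pure state, the word is constant with probability tending to one, so $L_{N-1}\to1$. The right side of (11) then tends to $(2N-1)(m-1)$. Together with sec. III, this proves Theorem 1. ∎

### B. A matching lower bound

Since $L_{N-1}\le L_N\le m$, inequality (11) also gives $G_N\le N(m-1)(L_N+1)$. Write $L=L_N$.

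For the lower bound we use a result of Pelecanos, Spilecki and Wright [8, Theorems 1.3 and 1.4]. It states that Keyl's measurement admits an estimator $\hat\rho$ which is unbiased at every state and which satisfies, for every Hermitian $X$,
$$\mathbb E(\operatorname{tr}X\hat\rho)^2\le\frac{N-1}N(\operatorname{tr}X\rho)^2+\frac2N\operatorname{tr}\rho X^2+\frac{L}{N^2}\operatorname{tr}X^2.\tag{12}$$
In [8], $L$ appears as the mean number of rows of the measured diagram.

Take $X=\zeta|e_j\rangle\langle e_k|+\bar\zeta|e_k\rangle\langle e_j|$, with $j<k$ and $\zeta\in\{1,\mathrm i\}$. These directions are orthogonal for $H$, and $H(X)=4/(p_j+p_k)$. Put $q_j=Np_j$ and $\varphi(x)=x/(x+L)$. Applying (1) and (12) to $\xi=\operatorname{tr}X\hat\rho$ gives
$$\frac{I(X)}{H(X)}\ge\frac N2\,\varphi(q_j+q_k).$$
Keyl's measurement is coherent and $\varphi$ is concave, so
$$C_N\ge N\sum_{j<k}\varphi(q_j+q_k)\ge\frac{N(m-1)}2\sum_j\varphi(2q_j).$$
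Let $r$ be the number of indices with $2q_j\ge L$, and put $q=\sum_{j>r}q_j$. Then
$$\frac{C_N}{N(m-1)}\ge\frac r4+\frac q{2L}.\tag{13}$$

We also have $L\le r+2\sqrt q$. A strictly decreasing subsequence uses each of the first $r$ letters at most once. The remaining letters form a word of random length with mean $q$. Given its length $n$, breaking ties at random turns this word into a uniform permutation, whose longest decreasing subsequence has mean length at most $2\sqrt n$ [18]. Jensen's inequality proves the claim. The same argument applies to every $r$, so $L\le2R_N$.

If $r\ge L$, the right side of (13) is at least $L/4$. Otherwise it is at least
$$\frac r4+\frac{(L-r)^2}{8L}=\frac{L^2+r^2}{8L}\ge\frac L8.$$
Finally, the left side of (13) is at most $L+1\le2L$. Hence $r\le8L$ and $q\le4L^2$, which gives $R_N\le10L$. This proves Theorem 2. ∎

## V. ARBITRARY ESTIMATION PROBLEMS

In this section $K=K_N$. Note that $1\le K\le\min(N,m)$.

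### A. Replacing a joint measurement by a single-copy one

Two of the upper bounds in Theorem 3 are elementary (cf. [11, 13]).

*1. The factor $d$.* Choose an $H$-orthonormal basis $X_1,\dots,X_d$ of the span of the derivatives. By (1), measuring the symmetric logarithmic derivative of $X_a$ gives $I(X)\ge H(X,X_a)^2$. A uniformly random choice of $a$ therefore gives $I\ge H/d$ on this span. Since $I_M\le NH$, the gain is at most $d$.

*2. The factor $N$.* Given a measurement $M$ of $k$ copies, put one unknown copy in a uniformly random position. Fill the other positions with copies of the fixed reference state, apply $M$, and forget the position. At the reference state the outcome density is unchanged, while its derivatives are divided by $k$. This single-copy measurement $M'$ satisfies
$$I_M=k^2I_{M'}.\tag{14}$$
With $k=N$, the gain is at most $N$.

*3. The factor $20K$.* This follows from a stronger, matrix statement.

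**Lemma 4.** *For every $N$-copy measurement $M$ there is a single-copy measurement $M'$, depending on $M$ and $\rho$, such that $I_M\le20NK\,I_{M'}$ at $\rho$.*

*Proof.* Let $T=\{j:p_j\le1/N\}$ and $\tau=\sum_{j\in T}p_j$. A subscript $T$ denotes the corresponding diagonal block. Split a traceless $X$ as
$$X=X'+X'',\qquad X''=X_T-(\operatorname{tr}X_T)\rho_T/\tau.$$
If $T$ is empty, put $X''=0$ and omit all terms involving $\tau$. By the Helstrom bound,
$$I_M(X)\le2NH(X')+2I_M(X''),\qquad H(X')=\sum_{(j,k)\notin T^2}\frac{2|X_{jk}|^2}{p_j+p_k}+\frac{(\operatorname{tr}X_T)^2}\tau.\tag{15}$$
We construct one measurement for the large eigenvalues and another for the small ones.

For $0<s\le N$, let $T_s=\{j:p_j\le1/s\}$ and $\tau_s=\sum_{j\in T_s}p_j$. Since $\int_0^N\tau_s\,ds=K$, we may draw $s$ with density $\tau_s/K$. Then measure with elements $|g\rangle\langle g|$, where $g$ is a standard complex Gaussian vector supported on $T_s$, together with the complementary projector. Call this measurement $M_1$.

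For fixed $s$, write $A=X_{T_s}$, $\xi=\langle g|A|g\rangle$ and $\nu=\mathbb E\xi^2=(\operatorname{tr}A)^2+\operatorname{tr}A^2$. Wick's formula gives
$$\mathbb E\big[\xi^2\langle g|\rho|g\rangle\big]=\tau_s\nu+2\operatorname{tr}A\,\operatorname{tr}\rho A+2\operatorname{tr}\rho A^2\le4\tau_s\nu.$$
By Cauchy–Schwarz, $\mathbb E[\xi^2/\langle g|\rho|g\rangle]\ge\nu/(4\tau_s)\ge\operatorname{tr}A^2/(4\tau_s)$. Averaging over $s$, we find
$$I_{M_1}(X)\ge\frac1{4K}\sum_{j,k}\frac{|X_{jk}|^2}{\max(p_j,p_k,1/N)}\ge\frac1{8K}\sum_{(j,k)\notin T^2}\frac{2|X_{jk}|^2}{p_j+p_k}.\tag{16}$$

Next consider $\rho+\theta X''$. Each copy is in the state $(\rho_T+\theta X'')/\tau$ with probability $\tau$, and otherwise in a known state. Revealing the random set $\mathcal S$ of positions of the first kind can only increase the information. Given $\mathcal S$, the measurement $M$ induces a measurement of $|\mathcal S|$ copies on the block $T$.

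Apply (14) to each induced measurement. Mix the resulting single-copy measurements with weights proportional to $\Pr(\mathcal S)|\mathcal S|^2$, and complete the mixture with the projector complementary to $T$. Call the result $M_2$. A single copy lies in the block $T$ with probability $\tau$, so
$$I_M(X'')\le\frac{\mathbb E|\mathcal S|^2}\tau\,I_{M_2}(X'')\le N(1+N\tau)\,I_{M_2}(X'')\le2NK\,I_{M_2}(X'').\tag{17}$$
Since $\operatorname{tr}X''=0$, the outcomes of $M_2$ within the block $T$ also give
$$I_{M_2}(X)\ge I_{M_2}(X'')+(\operatorname{tr}X_T)^2/\tau.\tag{18}$$

Combining (15)–(18) yields $I_M\le16NK\,I_{M_1}+4NK\,I_{M_2}$. Let $M'$ perform $M_1$ with probability $4/5$ and $M_2$ with probability $1/5$. ∎

### B. Problems that attain the order of the bound

Repeating a single-copy measurement shows that $\Gamma_{N,d}\ge1$. We may therefore assume that $\min(d,K)\ge4$. Put
$$b=\lfloor\min(d,K)/4\rfloor\ge\min(d,K)/8.$$
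We construct $b$ directions for Lemma 1.

*1. Choice of the directions.* With $\kappa=1/144$, there are $b\times b$ matrices $B_1,\dots,B_b$ such that, for all vectors $\phi$ and $\psi$,
$$\sum_a|\langle\phi|B_a|\psi\rangle|^2\le\|\phi\|^2\|\psi\|^2,\qquad\operatorname{tr}B_a^\dagger B_a=\kappa b.\tag{19}$$

This is the classical random-sign construction (cf. [19]). Take a trilinear form on $(\mathbb C^b)^3$ whose coefficients are independent random signs. At a fixed triple of unit vectors, its real part exceeds $6\sqrt b$ with probability at most $e^{-18b}$. The unit sphere has a $1/6$-net of at most $13^{2b}$ points, and $13^{6b}e^{-18b}<1$. So some choice of signs has real part at most $6\sqrt b$ on all triples from the net, and hence has norm at most $12\sqrt b$. Dividing the coefficients by $12\sqrt b$ gives (19).

On $\mathbb C^{2b}$ define
$$A_a=\begin{pmatrix}0&B_a\\B_a^\dagger&0\end{pmatrix}.$$
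These matrices are traceless, with $\|A_a\|\le1$ and $\operatorname{tr}A_a^2=2b\kappa$.

Divide the levels of $\rho$, in order, into as many complete blocks of size $2b$ as possible. There is at least one, since $2b\le K\le m$. Let $U_i$ and $D_i$ be the first and second halves of block $i$. Let $t_i=p_{(2i-1)b}$ be the smallest eigenvalue in $U_i$, and put $t=\sum_it_i$.

Clearly $bt\le1$. Each $t_i$ dominates the next $2b$ eigenvalues, and the last $t_i$ dominates the fewer than $3b$ that follow it. Hence $\sum_{j>b}p_j\le3bt$. It follows that $4b\le K\le b+3bNt$, that is,
$$Nt\ge1.\tag{20}$$

Let $X_a$ be the Hermitian matrix whose $(U_i,D_i)$ block is $t_i^{1/2}\rho_{U_i}^{1/2}B_a$ for each $i$. All entries outside these blocks and their transposes are zero.

*2. Single-copy measurements.* By (19), the triangle inequality and Cauchy–Schwarz,
$$\sum_a\langle\phi|X_a|\phi\rangle^2\le4\Big(\sum_it_i^{1/2}\|\rho^{1/2}\phi_{U_i}\|\,\|\phi_{D_i}\|\Big)^2\le4\langle\phi|\rho|\phi\rangle\sum_it_i\|\phi_{D_i}\|^2.$$
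Refine a single-copy measurement $M'$ to elements $|\phi\rangle\langle\phi|$. Divide by $\langle\phi|\rho|\phi\rangle$ and integrate, using $\int\|\phi_{D_i}\|^2=b$. This gives
$$\sum_aI_{M'}(X_a)\le4bt.\tag{21}$$

*3. Filtering each copy.* Let $F_i:\mathbb C^m\to\mathbb C^{2b}$ act as $t_i^{1/2}\rho_{U_i}^{-1/2}\oplus1$ on block $i$, and as zero elsewhere. Put $\Phi(\omega)=\sum_iF_i\omega F_i^\dagger$. This map is completely positive and does not increase the trace. It satisfies $\Phi(\rho)\le t1$ and $\Phi(X_a)=tA_a$.

Since $2bt\le2$, the map
$$\omega\longmapsto\tfrac13\big[\Phi(\omega)+(t1-\Phi(\rho))\operatorname{tr}\omega\big]$$
is also a valid probabilistic operation. On $\rho+\sum_a\theta_aX_a$ it succeeds with probability $2bt/3$, independently of $\theta$. On success its output is
$$\frac{1+\sum_a\theta_aA_a}{2b}.$$
Apply it to all $N$ copies. By (20), the number $n$ of successes has mean $\bar n=2Nbt/3\ge2b/3$.

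*4. The joint measurement.* Let $\mathbf A_a$ be the sum of $A_a$ over the $n$ surviving copies. For $a=1,\dots,b$ in turn, measure $\mathbf A_a$ with a Gaussian pointer, in the manner of Arthurs and Kelly [20]. The Kraus operators are
$$(2\pi b)^{-1/4}\exp\big[-(\xi_a-\mathbf A_a)^2/(4b)\big],\qquad\xi_a\in\mathbb R.$$

Averaged over its outcome, this measurement conjugates the state by $e^{\mathrm is\mathbf A_a}$, where $s$ is a centred Gaussian of variance $1/(4b)$. It therefore preserves the fully mixed state. At $\theta=0$ we consequently have
$$\mathbb E\xi_a^2=n\kappa+b\le n+b.$$

On a sum of one-particle operators, the same averaged conjugation acts term by term through a map $\Lambda_a$. In an eigenbasis of $A_a$, this map multiplies each matrix entry by $e^{-\delta^2/(8b)}$, where $\delta$ is a difference of eigenvalues and $|\delta|\le2$. Thus $\Lambda_a$ is a Hilbert–Schmidt contraction within $1/(2b)$ of the identity. The product $\Lambda_{a-1}\cdots\Lambda_1$ is then within $1/2$ of the identity, and
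$$\frac{\partial\,\mathbb E\xi_a}{\partial\theta_a}=\frac n{2b}\operatorname{tr}\big[A_a\,\Lambda_{a-1}\cdots\Lambda_1(A_a)\big]\ge\frac{n\kappa}2.$$

Apply (1) for each $n$, and average using the convexity of $n^2/(n+b)$. The complete measurement $M$ satisfies
$$I_M(X_a)\ge\frac{\kappa^2}4\,\frac{\bar n^2}{\bar n+b}\ge\frac{\kappa^2}{15}\,Nbt\qquad\text{for every }a.$$
Sum over $a$ and compare with (21). Lemma 1 gives $\Gamma_{N,d}(\rho)\ge\kappa^2b/60$. This is the lower bound of Theorem 3, with $c_0=\kappa^2/480$.

### C. Sharpness of the factor $N$

Let $A_1,\dots,A_d$, with $d\ge2$, now be anticommuting Hermitian unitaries in some dimension $m$. Take $\rho=1/m$ and $X_a=A_a/m$. Every real unit combination of the $A_a$ squares to the identity, so $\sum_a\langle\phi|A_a|\phi\rangle^2\le\|\phi\|^4$. Hence $\sum_aI_{M'}(X_a)\le1$ for every single-copy $M'$.

For each of the $2d$ labels $u=(a,\pm)$, put $\sigma_u=(1\pm A_a)^{\otimes N}$. Let $\mathbf A_u$ be the sum of $\pm A_a$ over the $N$ copies. Write $\overline{\operatorname{tr}}$ for the normalized trace, and let $\Sigma=\sum_u\sigma_u/(2d)$. The quantity $\overline{\operatorname{tr}}\,\sigma_u\sigma_v$ equals $2^N$ for equal labels, 0 for opposite labels, and 1 otherwise. Therefore
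$$\epsilon:=\overline{\operatorname{tr}}(\Sigma-1)^2=\frac{2^{N-1}-1}d.$$

Use the square-root measurement [21], with elements $M_u=\Sigma^{-1/2}\sigma_u\Sigma^{-1/2}/(2d)$. Complete it with the projector onto $\ker\Sigma$, whose normalized trace is at most $\epsilon$. We have $(N-\mathbf A_u)\sigma_u=0$ and $0\le N-\mathbf A_u\le2N$. We may thus replace $\Sigma^{-1/2}$ by $\Sigma^{-1/2}-1$ in the following sum, obtaining
$$\sum_u\overline{\operatorname{tr}}\,M_u(N-\mathbf A_u)\le2N\,\overline{\operatorname{tr}}\big[(\Sigma^{-1/2}-1)^2\Sigma\big]\le2N\epsilon.$$
Hence $\sum_u\overline{\operatorname{tr}}\,M_u\mathbf A_u\ge N(1-3\epsilon)$. For $\epsilon<1/3$, Cauchy–Schwarz gives
$$\sum_aI_M(X_a)\ge\sum_u\frac{(\overline{\operatorname{tr}}\,M_u\mathbf A_u)^2}{\overline{\operatorname{tr}}\,M_u}\ge N^2(1-3\epsilon)^2.$$
By Lemma 1 the gain is at least $N(1-3\epsilon)^2$, which tends to $N$ as $d\to\infty$. This completes the proof of Theorem 3. ∎

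## VI. CONCLUDING REMARKS

We have shown that the value $(2N-1)(m-1)$, which Slater inferred from seven cases, is the infimum over full-rank states of both the coherent and the maximal Gill–Massar trace. Away from the pure states, the gain is governed by two statistics of a random word drawn from the spectrum. The table gives the resulting orders of magnitude. In its last two rows $m\ge N$, and the constants may depend on $\alpha$.

| Spectrum | Gain in the Gill–Massar trace | Largest gain in any problem |
|---|---|---|
| $p_j=1/m$ | $\min(\sqrt N,m)$ | $\min(N,m)$ |
| $p_j\propto j^{-\alpha}$, $\alpha>1$ | $N^{1/(\alpha+1)}$ | $N^{1/\alpha}$ |
| $p_j\propto e^{-\alpha j}$, $\alpha>0$ | $\log N$ | $\log N$ |

The square-root law of tomography is therefore not a general limit on non-separable measurements. At the fully mixed state, some problems with at most $m$ parameters gain a factor of order $m$ from only $m$ copies. The Gill–Massar trace needs of order $m^2$ copies for the same gain.

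We have not determined the exact value of $G_N(\rho)$ at a general state, and we have not optimized the constants in Theorems 2 and 3. Theorem 3 also concerns the most favourable problem at a given state. Finding the finite-$N$ gain of an individually specified problem, even within a constant factor, is a further question.
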